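# How Many Priority Queues Does a Server Need When Arrivals Are Strategic?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the airplane boarding game of Talak, Manjunath and Proutiere, a continuum of customers choose a priced priority queue and an arrival time. Each queue is served FCFS, and a customer's cost is a weighted sum of rank, payment and waiting cost. We determine how many queues are needed to earn a fraction $1-\varepsilon$ of the best revenue attainable with any number of queues, for $\varepsilon\le 1/2$. If the money values of rank differ by a factor of at most $H\ge2$ and are arbitrarily correlated with waiting costs, the worst-case number is $\Theta(\varepsilon^{-2}\log H)$. If money values are regular, or positively quadrant dependent with waiting costs as in the original model, then $O(\varepsilon^{-2}\log(1/\varepsilon))$ queues suffice with no bound on $H$. In the original model, measured against threshold equilibria only, the number is $\Theta(1/\varepsilon)$. The main tool is a theorem that replaces any equilibrium by one with few queues, after a small discount.

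## 1 Introduction

A passenger who wants to board a plane early can pay for a priority queue, or come to the gate early and stand in line. The airline collects the first expense and gains nothing from the second. Its revenue therefore depends on how passengers trade money against time, and on how many priority levels it sells.

Talak, Manjunath and Proutiere [1] model this situation as the *airplane boarding game*. Their customers have a one-dimensional type, and those who care less about money care more about time. Under assumptions on the prices, they show that each queue serves an interval of types. They then observe, in numerical examples, that two or three queues earn almost the maximum revenue. We ask what can be guaranteed in general.

The difficulty is that the server does not control the quality of what it sells. The time needed to reach a given place in a queue depends on the patience of the other customers in it. Closing one queue changes the membership of the others, and this changes the choices of customers who never used the closed queue. Rounding the prices to a grid does not control this feedback.

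### 1.1 Preview of the Results

Let $R_L$ be the best revenue with $L$ queues, and let $R_\infty=\sup_L R_L$. Section 3 sets up the game for an arbitrary joint distribution of the weights on money and time. Our results are as follows.

1. In Section 4 we show that any equilibrium can be replaced by one with few queues. The prices are discounted by a factor $1-\eta$, and the rank obtained by every action is at least $1-\eta$ times its old value, less an error $z$. The number of queues grows only logarithmically in $1/z$ (Theorem 1).

2. In Section 5.1 we prove the main result. When money values differ by a factor of at most $H$, the number of queues that guarantees $(1-\varepsilon)R_\infty$ is $\Theta(\varepsilon^{-2}\log H)$, uniformly in $\varepsilon\le1/2$ and $H\ge2$. Without a bound on $H$, no fixed number of queues guarantees a positive fraction (Theorem 2).

3. In Section 5.2 we show that $O(\varepsilon^{-2}\log(1/\varepsilon))$ queues suffice, with no bound on $H$, for positively dependent or regular populations. These include all the populations of [1] (Theorem 3 and Corollary 1).

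4. In Section 5.3 we consider populations ordered as in [1], and compare with the threshold equilibria over which that paper optimizes. Here the worst-case loss with $L$ queues is of order $1/L$ (Theorem 4).

The proofs are in the appendix.

## 2 Related Work

Strategic arrival times were studied by Glazer and Hassin [2] and, in a fluid model, by Jain, Juneja and Shimkin [3]. Haviv and Ravner [4] survey the area. The closest work to ours is [1]. We know of no earlier approximation theorem for the number of queues in that game.

The cost of having few classes is better understood when types are one-dimensional and customers do not compete within a class. Wilson [5] obtains an efficiency loss of order $1/L^2$ for priority service. McAfee [6] shows, under hazard rate conditions, that two classes capture half of the gain from perfect matching. Gershkov and Winter [7] study the welfare and revenue effects of priority classes. Xiao [8] shows that one paid level earns half of the optimal revenue from a positional good. In a different market, Jin and Li [9] obtain a worst-case revenue ratio of $1+\Theta(1/L)$ for $L$ prices.

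Our question is also one of *menu size*, in the sense of Hart and Nisan [10]. For a single buyer, upper bounds are usually proved by discounting prices and then rounding the menu [10, 11]. Babaioff, Gonczarowski and Nisan [12] handle unbounded values by treating the expensive entries separately. We borrow both ideas. In those problems the seller fixes the quality of each entry, whereas here it is determined in equilibrium.

We also use Schmeidler's fixed point argument for nonatomic games [13]. Testing the difference of two solutions against a convex function is familiar from conservation laws [14]. Choosing a mesh by equidistributing a weight is familiar from approximation theory [15].

## 3 Arbitrary Populations: Choosing the Queue and the Arrival Time

There is a unit mass of customers. A customer has a type $(m,n)\in(0,\infty)^2$, drawn from an arbitrary distribution $\mathcal G$ that we call the *population*. Here $m$ is her weight on money and $n$ is her weight on waiting. We call $a=1/m$ her *money value*.

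A *menu* is a list of prices $0=P_0\le P_1\le\dots\le P_{K-1}$. Its *size* is the number of distinct prices. Queues with higher indices board first, and each queue is FCFS with ties broken uniformly at random. Arriving $t$ time units early costs $n\,g(t)$, where $g$ is an increasing bijection of $[0,\infty)$. We use $\tau=g(t)$ as the decision variable and call it the *wait*.

A profile is a joint distribution of types and actions $(l,\tau)$ whose type marginal is $\mathcal G$. Let $\mu_l$ be the measure of the types in queue $l$, and let $w_l$ be its mass. Put $q_l=\sum_{j\ge l}w_j$, so that $q_0=1$ and $q_K=0$. Let $F_l(\tau)$ be the expected *rank* obtained by $(l,\tau)$, that is, the mass that boards earlier from all queues. The cost of this action is
$$F_l(\tau)+mP_l+n\tau .$$
This is the cost in [1], divided by the number of customers.

**Definition 1.** A profile is a *Nash equilibrium* (NE) if almost every customer minimizes her cost.

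With $p_l=P_l-P_{l-1}$, the revenue is
$$R=\sum_l w_lP_l=\sum_{l\ge1}p_lq_l .$$
We let $R_L$ be the supremum of $R$ over the NE of all menus of size at most $L$.

The arrival times can be eliminated. For an assignment $(\mu_l)$ of customers to queues, define
$$Q_l(n)=q_{l+1}+\int\min\{1,n/n'\}\,d\mu_l(m',n')=q_l-\int(1-n/n')^+\,d\mu_l(m',n'). \tag{1}$$

**Lemma 1.**

(a) *In a NE, each $F_l$ is continuous, $F_l(0)=q_l$, and $\min_\tau\{F_l(\tau)+n\tau\}=Q_l(n)$ for all $n>0$.*

(b) *Every assignment in which almost all customers minimize $Q_l(n)+mP_l$ arises from a NE.*

(c) *If $P_l=P_{l+1}$, then queue $l$ is empty in every NE.*

*Proof.* See Appendix A. ∎

Thus a menu of size $L$ has at most $L$ occupied queues. No customer has cost above $1$, because she can choose $(0,0)$. The last customers to board have rank close to $1$, so the lowest occupied queue is free. Deleting the empty queues from a NE therefore leaves a menu and a NE.

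The next lemma allows prices to depend on the outcome. Customers still take the prices as given.

**Lemma 2.** *Let $w\mapsto P(w)$ be a continuous map from probability vectors on $\{0,\dots,K-1\}$ to menus with $K$ queues. Then for some $w$, the menu $P(w)$ has a NE with queue masses $w$. In particular, every menu has a NE.*

*Proof.* See Appendix B. ∎

A convenient unit of revenue is
$$M=\sup_{x>0}\,x\Pr(a\ge x).$$

**Lemma 3.** *Suppose $M<\infty$. In every NE, and for $k\le l$,*
$$(P_l-P_k)\,q_l\le Mq_k,\qquad \sum_{j>k}p_jq_j\le 6Mq_k .$$
*In particular, $P_lq_l\le M$ and $R_\infty\le6M$.*

*Proof.* See Appendix C. ∎

**Remark 1.** The continuum of service grades in [1] is not an upper bound for $R_L$. Its revenue is $\int_0^1u\,a(u)\,du$, where $a(u)$ is the decreasing quantile function of the money value. Let $n=1$, and let a quarter of the customers have $m=1$ and the rest $m=10$. The integral is $5/64$, while two queues with $P_1=3/4$ earn $3/16$. This is why we compare with $R_\infty$.

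## 4 Fewer Queues: Discounting Prices and Closing Queues

Throughout, $\lambda=1-\eta$, and primes denote the quantities of a second NE. We first compare equilibria before and after a discount.

**Lemma 4.** *Let $0<\eta<1$ and $1\le k\le K$. Let $P$ and $P'$ be menus with $K$ queues and with $P'_l=\lambda P_l$ for $l<k$. Then any NE of $P$ and any NE of $P'$ satisfy*
$$F'_l(\lambda\tau)\ge\lambda F_l(\tau)-\frac{q_k+q'_k}{\eta}\qquad\text{for all }l,\tau .$$

*Proof.* See Appendix D. ∎

Taking $k=K$ and $\tau=0$ shows that every NE of $\lambda P$ earns at least $\lambda^2$ times the revenue of any NE of $P$. Hence $R_L$ is unchanged if each menu is credited with its worst equilibrium. None of our guarantees depends on equilibrium selection.

A discount also leaves enough room to close most of the queues.

**Theorem 1.** *Take any population and any NE of a menu $P$ with $K$ queues, all occupied. Fix $0<\eta\le1/2$, $z>0$ and an index $l_0$. There is a menu $P'$ with $K$ queues and size at most*
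$$8+48\,\eta^{-2}\ln(1+\eta/z),$$
*and a NE of $P'$, such that $P'_{l_0}=\lambda P_{l_0}$ and*
$$P'_l\ge\lambda P_l,\qquad F'_l(\lambda\tau)\ge\lambda F_l(\tau)-z\qquad\text{for all }l,\tau. \tag{2}$$

*Proof.* Write $D=\lambda F_l(\tau)-F'_l(\lambda\tau)$. The argument has three parts.

1. We keep queues open more densely where $D$ is close to $z$. Since $D$ depends on which queues are open, we choose the menu and the equilibrium together, using Lemma 2.
2. For a weight $f(D)$ that behaves like $1/(z-D)$, each customer's weight at her new action is at least $1-\eta/2$ times her weight at her old action.
3. A conservation identity says that the total new weight is $1-\eta$ times the total old weight, plus $\ln(1+\eta/z)$. This bounds the total weight, which in turn bounds both $D$ and the number of open queues.

The details are in Appendix E. ∎

By (2) we have $q'_l\ge\lambda q_l-z$. Hence, for every index $k$,
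$$R'\ \ge\ \lambda\sum_{l\ge1}p_lq'_l\ \ge\ \lambda^2\sum_{l=1}^kp_lq_l-zP_k. \tag{3}$$

## 5 Revenue Maximization with Few Queues

### 5.1 Arbitrary Correlation

Let $L(\varepsilon,H)$ be the least $L$ such that $R_L\ge(1-\varepsilon)R_\infty$ for every population whose money values differ by a factor of at most $H$. The weights $n$ are unrestricted.

**Theorem 2.** *For $0<\varepsilon\le1/2$ and $H\ge2$,*
$$2^{-17}\,\frac{\ln H}{\varepsilon^2}\ \le\ L(\varepsilon,H)\ \le\ 8+432\,\frac{\ln(1+4H)}{\varepsilon^2}.$$
*Moreover, $L(\varepsilon,H)\ge(1-\varepsilon)(\ln H)/13$ for all $0<\varepsilon<1$ and $H\ge2$.*

*Proof.* The upper bound follows from (3). For the lower bound, we take customers who are much more patient the higher their money value. They can reach the front of a cheap queue almost for free. We show that the revenue is then close to optimal only if a typical type spreads itself over about $1/\varepsilon$ queues, and that this requires about $\varepsilon^{-2}\ln H$ queues in all. See Appendix F. ∎

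### 5.2 Unbounded Money Values

An additive guarantee needs no bound on $H$.

**Theorem 3.** *For every population with $M<\infty$ and every $0<\eta\le1/10$,*
$$R_L\ge R_\infty-45\eta M\qquad\text{whenever}\qquad L\ge9+48\,\eta^{-2}\ln(1+\eta^{-3}).$$

*Proof.* See Appendix G. ∎

Call a population *positively dependent* if
$$\Pr(a\ge x,\ n\ge y)\ge\Pr(a\ge x)\Pr(n\ge y)\qquad\text{for all }x,y.$$
Call it *regular* if $u\,a(u)$ is concave on $(0,1)$, with $a(u)$ as in Remark 1. Regularity places no restriction on the correlation.

**Corollary 1.** *If the population is positively dependent or regular, then $M\le16R_2$. For $0<\varepsilon\le1/2$, a number $O(\varepsilon^{-2}\log(1/\varepsilon))$ of queues then earns $(1-\varepsilon)R_\infty$, with an absolute implied constant.*

*Proof.* See Appendix G. ∎

### 5.3 Threshold Equilibria

Call a population *ordered* if its types are $(m(u),n(u))$, where $u$ is uniform on $(0,1)$, $m$ is nondecreasing and $n$ is nonincreasing. The populations of [1] are ordered. Ordered populations are positively dependent, because the two events in that definition are nested.

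A *threshold NE* is one in which queue $l$ holds the customers with $q_{l+1}<u<q_l$. Let $R_{\rm th}$ be the supremum of the revenue over threshold NE with any number of queues.

**Theorem 4.** *For every ordered population and every integer $J\ge1$,*
$$R_{2J}\ge\frac{R_{\rm th}}{1+128/J}.$$
*If all customers have the same type, then $R_L=(1-1/L)R_{\rm th}$ for every $L$.*

*Proof.* See Appendix H. ∎

The equilibria that give this guarantee need not themselves be threshold NE.

## 6 Concluding Discussion

The observation in [1] that few queues suffice holds in the following sense. For positively dependent or regular populations, the number of queues needed is bounded in terms of the accuracy alone. For general populations it grows as the logarithm of the range of money values. Two or three queues do not always come close to the maximum: with identical customers they earn one half and two thirds of it.

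Two questions remain. For ordered populations measured against $R_\infty$, our bounds are $\Omega(1/\varepsilon)$ and $O(\varepsilon^{-2}\log(1/\varepsilon))$, and we do not know the exact order. Also, Theorem 1 uses a fixed point and gives no efficient algorithm for finding the smaller menu. We have not tried to optimize the constants.

## Appendix A: Proof of Lemma 1

(a) If a positive mass chose the same action, each of these customers would gain by waiting slightly longer. So the action distribution has no atoms, $F_l$ is continuous, and $F_l(0)=q_l$.

Let $V(n)=\min_\tau\{F_l(\tau)+n\tau\}-q_{l+1}$. This function is concave and takes values in $[0,w_l]$. Where it is differentiable, the minimizer is $V'(n)$. Adding two optimality inequalities shows that customers of queue $l$ with $n'<n$ wait at least $V'(n)$, and those with $n'>n$ wait at most $V'(n)$. Since the waits have no atoms,
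$$V(n)-nV'(n)=\mu_l\{n'<n\}$$
for almost every $n$. Thus $(V(n)/n)'=-\mu_l\{n'<n\}/n^2$. Integrating from $n$ to $\infty$ gives (1).

(b) Line up queue $l$ in increasing order of $n$, breaking ties at random. Let $\nu(x)$ be the weight $n$ at position $x\in(0,w_l)$, and give this position the wait $\tau(x)=\int_x^{w_l}dy/\nu(y)$. The wait is strictly decreasing, so FCFS produces this order. The function $x+n\tau(x)$ is convex with derivative $1-n/\nu(x)$. Hence each customer is at a minimizer, and the minimum is $Q_l(n)-q_{l+1}$ for every $n$. Waiting longer than $\tau(0+)$ does not improve the rank. The profile is therefore a NE.

(c) If $w_l>0$, then $Q_l(n)>q_{l+1}\ge Q_{l+1}(n)$ for all $n$. At equal prices nobody would choose queue $l$. ∎

## Appendix B: Proof of Lemma 2

We use the Kakutani–Fan–Glicksberg theorem [16]. It gives a fixed point for any correspondence from a nonempty compact convex subset of a locally convex Hausdorff space to itself that has a closed graph and nonempty convex values.

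Let $\mathcal X$ be the set of measurable maps $\pi$ from types to probability vectors on the queues. It is convex, weakly compact and weakly metrizable in $L^2(\mathcal G;\mathbb R^K)$. Each $\pi$ defines $\mu_l=\pi_l\mathcal G$, masses $w$, and costs $c_l=Q_l(n)+mP_l(w)$. Put
$$r^\pi_l=\min\{1,\ c_l-\min_jc_j\},\qquad \mathcal B(\pi)=\{\sigma\in\mathcal X:\langle\sigma,r^\pi\rangle=0\}.$$
The set $\mathcal B(\pi)$ is nonempty and convex. If $\pi^i\to\pi$ weakly, then the costs converge pointwise by (1), so $r^{\pi^i}\to r^\pi$ in $L^2$. Hence $\mathcal B$ has a closed graph. A fixed point satisfies the hypothesis of Lemma 1(b). ∎

## Appendix C: Proof of Lemma 3

Assume $q_k>0$, since otherwise both claims are trivial. A customer in a queue $j\ge l$ has cost at least $mP_l$ and at most $q_k+mP_k$. So a mass $q_l$ of customers has $a\ge(P_l-P_k)/q_k$. This gives the first inequality.

For the second, use downward induction on $k$. Let $k'\le K$ be the first index with $q_{k'}\le q_k/2$. The terms with $k<j<k'$ sum to at most
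$$q_k(P_{k'-1}-P_k)\le2q_{k'-1}(P_{k'-1}-P_k)\le2Mq_k.$$
If $k'<K$, the term $j=k'$ is at most $Mq_k$, and the later terms sum to at most $6Mq_{k'}\le3Mq_k$. ∎

## Appendix D: Proof of Lemma 4

We first derive an identity that holds for any two NE with $K$ queues, whatever their prices.

Order the actions by boarding order, writing $s\preceq s'$ if $s$ boards no later than $s'$. Add the points $(l,\infty)$, and identify $(l,\infty)$ with $(l+1,0)$. The actions then form a compact interval from $(K-1,\infty)$ to $(0,0)$.

Draw a type from $\mathcal G$ and, given the type, draw her action in each NE. Let $S$ be the first action. If the second is $(l,\lambda\tau)$, put $S'=(l,\tau)$. By Lemma 1, $S$ and $S'$ have the continuous distribution functions $F_l(\tau)$ and $F'_l(\lambda\tau)$. So
$$D(l,\tau)=\lambda F_l(\tau)-F'_l(\lambda\tau)$$
is continuous and of bounded variation. It equals $0$ at the first point and $-\eta$ at the last. For every bounded Borel function $f$,
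$$\int_0^{D(s)}f(t)\,dt=\lambda\,\mathbb E[f(D(S));\,S\preceq s]-\mathbb E[f(D(S'));\,S'\preceq s]. \tag{4}$$
For continuous $f$ this is the chain rule, and the general case follows by the monotone class theorem.

Now assume the hypothesis of the lemma. If both actions of a customer are in queues below $k$, multiply her first optimality inequality by $\lambda$ and add the second. The payments and waits cancel, leaving $D(S')\ge D(S)$. Therefore
$$\Pr(D(S')>0)\ge\Pr(D(S)>0)-q_k-q'_k.$$
Take $f=\mathbf 1_{(0,\infty)}$ in (4). At the last point it gives $\Pr(D(S')>0)=\lambda\Pr(D(S)>0)$. Hence $\Pr(D(S)>0)\le(q_k+q'_k)/\eta$. At an arbitrary point $s$, it gives $D(s)^+\le\Pr(D(S)>0)$. ∎

## Appendix E: Proof of Theorem 1

Put
$$\Lambda=\ln(1+\eta/z),\qquad\theta=\eta/4,\qquad h(t)=\max\{z-t,\ ze^{-2\Lambda/\eta}\},\qquad f=1/h.$$
The function $h$ is positive, nonincreasing and 1-Lipschitz, and $f$ is bounded. Also
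$$\int_{-\eta}^0f=\Lambda,\qquad\int_0^zf=1+2\Lambda/\eta. \tag{5}$$

**Step 1: the menu.** For a candidate vector $w'$ of queue masses, define
$$\xi_l=\lambda q_l-q'_l,\qquad W_l=w_l+w'_l,\qquad\omega_l=\frac{W_l}{h(\xi_l)+W_l},\qquad T_l=\frac1\theta\sum_{j<l}\omega_j .$$
We have $\omega_l\ge w_l/(z+3)>0$. So we can fix $\rho\in(0,1/2]$ such that $T_{l+1}-T_l\ge2\rho$ for all $l$ and all $w'$. Set $\alpha_l=1$ for $l\in\{0,l_0,K-1\}$, and otherwise set
$$\alpha_l=\Big(1-\rho^{-1}\operatorname{dist}\big([T_{l-1},T_{l+1}],\mathbb Z\big)\Big)^+.$$
Define prices from the top down by
$$P'_{K-1}=\lambda P_{K-1},\qquad P'_l=\alpha_l\lambda P_l+(1-\alpha_l)P'_{l+1}.$$
Then $\lambda P_l\le P'_l\le P'_{l+1}$ and $P'_0=0$, and the menu depends continuously on $w'$. Call queue $l$ *open* if $\alpha_l=1$. An open queue has price $\lambda P_l$.

By Lemma 2, some $w'$ is the vector of queue masses of a NE of its own menu. Fix this NE, and define $D$, $S$ and $S'$ as in Appendix D. Note that $\xi_l=D(l,0)$, and that $D$ varies by at most $W_l$ over queue $l$.

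**Step 2: no customer loses much weight.** We claim that, almost surely,
$$f(D(S'))\ge(1-\eta/2)\,f(D(S)). \tag{6}$$
Write $S=(j,\tau)$ and $S'=(k,\tau')$, and let $i$ be the highest open queue with $i\le j$. In the old NE the customer could have chosen $(k,\tau')$. In the new NE she could have chosen $(i,\lambda\tau)$. Since $\lambda P_k\le P'_k$ and $P'_i\le\lambda P_j$, we get
$$\lambda F_j(\tau)+\lambda mP_j+\lambda n\tau\le\lambda F_k(\tau')+mP'_k+\lambda n\tau',$$
$$F'_k(\lambda\tau')+mP'_k+\lambda n\tau'\le F'_i(\lambda\tau)+\lambda mP_j+\lambda n\tau .$$
Adding them gives $D(S')\ge\lambda F_j(\tau)-F'_i(\lambda\tau)$. If $i=j$, this says $D(S')\ge D(S)$, and (6) follows.

Suppose $i<j$. Put $W=\sum_{l=i}^jW_l$ and $x=h(D(S))$. Then $D(S')\ge D(S)-W$, so $h(D(S'))\le x+W$. For $i\le l\le j$ we have $|\xi_l-D(S)|\le W$, so $\omega_l\ge W_l/(x+2W)$. None of the queues $i+1,\dots,j$ is open, so $[T_i,T_{j+1}]$ contains no integer. Therefore
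$$\frac{W}{x+2W}\le\sum_{l=i}^j\omega_l\le\theta .$$
It follows that $x/(x+W)\ge x/(x+2W)\ge1-2\theta$, which proves (6).

**Step 3: the total weight.** Let $A=\mathbb Ef(D(S))$ and $A'=\mathbb Ef(D(S'))$. Evaluating (4) at the last point and using (5) gives $A'=\lambda A+\Lambda$. By (6), $A'\ge(1-\eta/2)A$. Hence
$$A\le2\Lambda/\eta,\qquad A'\le2\Lambda/\eta .$$
For any action $s$, (4) now gives $\int_0^{D(s)}f\le2\Lambda/\eta$. By (5), $D(s)<z$. This proves (2).

**Step 4: the size.** On queue $l$ we have $f(D)\ge1/(h(\xi_l)+W_l)$. So $\sum_l\omega_l\le A+A'$, and $T_K\le16\Lambda/\eta^2$.

If $\alpha_l=0$ then $P'_l=P'_{l+1}$. So the size is at most the number of indices with $\alpha_l>0$. At most $T_K+3/2$ integers lie within $\rho$ of $[0,T_K]$. The open $\rho$-neighborhood of each contains at most one of the points $T_l$, and so it meets at most three of the intervals $[T_{l-1},T_{l+1}]$. Counting also $0$, $l_0$ and $K-1$, the size is at most $3T_K+8\le8+48\Lambda/\eta^2$. ∎

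## Appendix F: Proof of Theorem 2

### F.1 Upper bound

After a change of currency we may assume $1\le a\le H$. Consider the menu $(0,1/2)$. If queue $0$ is occupied, its last customers have rank close to $1$ and could choose $(1,0)$. So $1\le q_1+1/2$, and $R_\infty\ge1/4$.

Take any NE and delete its empty queues. Costs are at most $1$, so $P_{K-1}\le H$. Apply Theorem 1 with $\eta=\varepsilon/3$ and $z=\eta/(4H)$. By (3),
$$R'\ge(1-2\eta)R-\eta/4\ge(1-2\eta)R-\eta R_\infty.$$
Taking the supremum over the original NE proves the bound.

### F.2 Lower bound

Let $\delta=1/(\sqrt H-1)$. For $u$ uniform on $[0,1]$ and a parameter $\kappa>0$, take
$$m(u)=(u+\delta)^2,\qquad n(u)=e^{\kappa u}.$$
The money values $a(u)=1/m(u)$ differ by a factor of at most $H$. Put
$$\beta(u)=\int_u^1a,\qquad R_c=\int_0^1\beta=\int_0^1u\,a(u)\,du=\tfrac12\ln H-1+H^{-1/2}.$$
The function $(x-1+e^{-x})/x$ is increasing. Evaluating it at $x=\frac12\ln2$ shows that $R_c\ge(\ln H)/13$ for $H\ge2$.

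**Step 1: $R_\infty\ge R_c$ for every $\kappa$.** Use the prices $0,\gamma,2\gamma,\dots$, ending above $\delta^{-2}$, and take any NE. The top queue is empty. The last customers of any other queue could join the next queue without waiting. So every queue has mass at most $b=m(1)\gamma$.

Ranks are uniform on $[0,1]$. Let $p(x)$ be the price paid at rank $x$. Fix $d>b$, and extend $\beta$ by zero beyond $1$. We claim that
$$p(x)\ge(1-b/d)\,\beta(x+2d).$$
This is trivial for $x\ge1-2d$. For smaller $x$, a positive mass of the customers with $u\le x+2d$ have a rank $y\ge x+d$. Any of them could obtain a rank of at most $x+b$ at price $p(x)$ without waiting. Hence
$$p(x)-p(y)\ge a(x+2d)(y-x-b)\ge(1-b/d)\big[\beta(x+2d)-\beta(y+2d)\big].$$
The claim follows by downward induction in steps of $d$. Integrate over $x$, and let $\gamma\to0$ and then $d\to0$.

**Step 2: the limit $\kappa\to\infty$.** Let $0<\varepsilon<1$, and suppose that $R_L\ge(1-\varepsilon)R_\infty$ for every $\kappa$. For each $\kappa$, choose a NE with at most $L$ queues, all occupied, and with revenue at least $(1-\varepsilon)R_c-1/\kappa$. Its prices are at most $\delta^{-2}$.

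Let $G_l(u)$ be the mass of the customers in $[0,u]$ who join queue $l$. These functions are nondecreasing and sum to $u$, so they are 1-Lipschitz. Along a subsequence, the number of queues is constant, the prices converge, and the $G_l$ converge uniformly. From now on the notation refers to the limits. The limiting revenue satisfies $R\ge(1-\varepsilon)R_c$. Put
$$X_l(u)=q_{l+1}+G_l(u),\qquad C(u)=\min_l\{X_l(u)+m(u)P_l\}.$$
For finite $\kappa$, (1) shows that $Q_l(n(u))$ is within $1/\kappa$ of $q_{l+1}+G_l(u)$. So if $X_l(u)+m(u)P_l>C(u)$, then queue $l$ is unused in a fixed neighborhood of $u$ for all large $\kappa$. Therefore
$$X_l+mP_l=C\quad\text{on the support of }dG_l. \tag{7}$$

**Step 3: comparison with the continuum.** Let $C_0(u)=u+m(u)\beta(u)$. This is the minimum over $v$ of $v+m(u)\beta(v)$, attained only at $v=u$. We claim that $C\le C_0$.

Suppose instead that $\gamma=\max_u\,(C-C_0)/m$ is positive and is attained at $v$. Put $s=\beta(v)+\gamma>0$. Then $C(v)=v+s\,m(v)$, and $C(u)<v+s\,m(u)$ for $u\ne v$. If $P_l\ge s$ and $u>v$, then
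$$C(u)-m(u)P_l<v+m(v)(s-P_l)=C(v)-m(v)P_l\le X_l(v)\le X_l(u).$$
By (7), queues with $P_l\ge s$ contain no customers with $u>v$. So the highest queue $l$ with $P_l<s$ has $X_l(v)=\sum_{j\ge l}G_j(v)\le v$. This gives $C(v)\le v+m(v)P_l<C(v)$, a contradiction.

If $w_l>0$, let $u$ be the largest point in the support of $dG_l$. Then
$$q_l+m(u)P_l=C(u)\le C_0(u)\le q_l+m(u)\beta(q_l).$$
So $P_l\le\beta(q_l)\le1/q_l$, and each queue earns at most $1$. Thus
$$L\ge(1-\varepsilon)R_c, \tag{8}$$
which proves the last assertion of the theorem.

**Step 4: the loss of revenue.** In this step and the next, primes denote derivatives. Put $\pi_l=G'_l$, so that $\sum_l\pi_l=1$ almost everywhere, and define
$$\Gamma=\sum_l\pi_l^2,\qquad\bar X=\sum_l\pi_lX_l,\qquad\Delta=a\,(C_0-C)\ge0 .$$
The Lipschitz function $X_l+mP_l-C$ is nonnegative, and it vanishes where $\pi_l>0$. So, for almost every $u$,
$$\pi_l(u)>0\quad\Longrightarrow\quad C'=\pi_l+m'P_l . \tag{9}$$
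With (7) and $am=1$, this gives $(aC)'=a\pi_l+a'X_l$. Averaging with the weights $\pi_l$ gives $(aC)'=a\Gamma+a'\bar X$. Also $(aC_0)'=ua'$. Integrating by parts over $[0,1]$,
$$\int\Delta=\Delta(1)-\int u\Delta'\ \ge\ \int ua\,\Gamma+\int ua'\,(\bar X-u).$$
By (7), $aC=\sum_l\pi_lP_l+a\bar X$. Hence $R_c-R=\int\Delta+\int a(\bar X-u)$. Since $\int\Delta\ge0$,
$$2(R_c-R)\ \ge\ \int ua\,\Gamma+\int(2a+ua')(\bar X-u).$$
The function $2a+ua'=2\delta/(u+\delta)^3$ is decreasing. When $(u,l)$ is drawn from $\pi_l(u)\,du$, both $u$ and $X_l(u)$ are uniform on $[0,1]$. By the rearrangement inequality, the last integral is nonnegative. We conclude that
$$\int_0^1ua\,\Gamma\,du\le2\varepsilon R_c. \tag{10}$$

**Step 5: counting queues.** Fix $0<\theta\le1/8$. At a given $u$, call queue $l$ *light* if $0<\pi_l(u)\le\theta$, and *narrow* if $w_l\le2\theta^2(u+\delta)$.

By (7) and (9), a light queue has $X_l=C-(m/m')(C'-\pi_l)$. So the values $X_l(u)$ of the light queues lie in an interval of length $\theta m/m'=\theta(u+\delta)/2$. Now $X_l(u)\in[q_{l+1},q_l]$, and these intervals are arranged in order without overlap. Hence the light queues, apart from the highest and the lowest, have total mass at most $\theta(u+\delta)/2$.

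It follows that at most $2+1/(4\theta)$ light queues are not narrow. Their probabilities $\pi_l(u)$ sum to at most $2\theta+1/4\le1/2$. The probabilities that exceed $\theta$ sum to at most $\Gamma/\theta$. So, almost everywhere,
$$\frac12\le\frac{\Gamma(u)}\theta+\sum_{l\text{ narrow at }u}\pi_l(u).$$
Multiply by $ua(u)$ and integrate. Where a queue with $w_l>0$ is narrow, $ua(u)\le1/(u+\delta)\le2\theta^2/w_l$. So each queue contributes at most $2\theta^2$ to the integrated sum. With (10),
$$\frac{R_c}2\le\frac{2\varepsilon R_c}\theta+2\theta^2L .$$

If $\varepsilon\le1/64$, take $\theta=8\varepsilon$ to get $L\ge R_c/(512\,\varepsilon^2)$. If $1/64<\varepsilon\le1/2$, then (8) gives $L\ge R_c/2\ge R_c/(8192\,\varepsilon^2)$. In both cases $L\ge2^{-17}\varepsilon^{-2}\ln H$. ∎

## Appendix G: Proofs of Theorem 3 and Corollary 1

**Theorem 3.** Take a NE with $K\ge2$ queues, all occupied. Let $k$ be the first queue with $q_k\le\eta$, or $k=K-1$ if there is none. By Lemma 3,
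$$P_{k-1}\le M/\eta,\qquad \sum_{l>k}p_lq_l\le6\eta M,\qquad R\le6M.$$
It therefore suffices to find a menu of the stated size and a NE with revenue at least
$$\lambda^5\sum_{l=1}^kp_lq_l-9\eta M, \tag{11}$$
since this is at least $R-(30+6+9)\eta M$. Apply Theorem 1 with $z=\eta^4$ and $l_0=k-1$. If $P_k\le M/\eta^3$, then (3) gives (11).

Suppose $P_k>M/\eta^3$. Define $P''_l=\lambda P'_l$ for $l<k$, and $P''_l=\lambda^3P_k$ for $l\ge k$. This is a menu, because $P''_{k-1}=\lambda^2P_{k-1}\le\lambda^2\eta^2P_k$. Its size exceeds that of $P'$ by at most one.

Take any NE of $P''$. By Lemma 3, $q'_k+q''_k\le(\lambda^{-1}+\lambda^{-3})\eta^3\le3\eta^3$. Lemma 4 and (2) then give
$$F''_l(\lambda^2\tau)\ge\lambda^2F_l(\tau)-4\eta^2. \tag{12}$$

Consider a customer who was originally in a queue $j\ge k$. Every action then cost her at least $mP_k$. By (12), and since $P''_l\ge\lambda^2P_l$ for $l<k$, every action in a queue below $k$ now costs her at least $\lambda^2mP_k-4\eta^2$. The action $(k,0)$ costs her at most $\eta^2+\lambda^3mP_k$. So she uses a queue below $k$ only if $a\ge\lambda^2P_k/(5\eta)$. By the definition of $M$,
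$$q''_k\ge q_k-\frac{5\eta M}{\lambda^2P_k}.$$
Finally, $P''_l\ge\lambda^3P_{\min\{l,k\}}$ for all $l$. Using (12) at $\tau=0$ for $l<k$,
$$R''\ge\lambda^3\sum_{l=1}^kp_lq''_l\ge\lambda^5\sum_{l=1}^kp_lq_l-4\eta^2P_{k-1}-5\eta M.$$
This is at least (11). ∎

**Corollary 1.** Suppose the population is positively dependent. Fix $x>0$, let $r=\Pr(a\ge x)$, and let $y$ be a median of $n$. Use the menu $(0,x/4)$, and suppose $q_1<r/4$. The customers with $a\ge x$ and $n\ge y$ have mass at least $r/2$, so a positive mass of them are in queue $0$. For these customers, (1) gives
$$Q_0(n)\ge q_1+\mu_0\{n'\le y\}\ge\tfrac12>q_1+\tfrac14\ge Q_1(n)+mP_1,$$
a contradiction. Hence $R_2\ge xr/16$ for every $x$.

Suppose the population is regular. Concavity gives $M=\sup_u u\,a(u)\le a(1/2)$. Use the menu $(0,a(1/2)/4)$, so that at least half of the customers have $mP_1\le1/4$. If $q_1<1/4$, a mass greater than $1/4$ of them are in queue $0$. A positive mass of them then have rank above $q_1+1/4$, and would prefer $(1,0)$. So $q_1\ge1/4$ and $R_2\ge M/16$.

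If $M=\infty$, then $R_2=\infty$. Otherwise apply Theorem 3 with $\eta=\varepsilon/720$. ∎

## Appendix H: Proof of Theorem 4

By Corollary 1, $M\le16R_{2J}$. So we may assume $M<\infty$, and it suffices to prove $R_{2J}\ge R_{\rm th}-8M/J$.

Take a threshold NE with all queues occupied, and put
$$B(x,u)=\int_x^1\big(1-n(u)/n(s)\big)^+ds .$$
The integrand is nonincreasing in $s$ and vanishes for $s\ge u$. For $k<l$ and almost every $u<q_l$,
$$m(u)(P_l-P_k)\le q_k-q_l+B(q_{l+1},u). \tag{13}$$
For $u>q_{l+1}$, this follows from (1) and the optimality of queue $l$. For smaller $u$, take a limit of customers decreasing to $q_{l+1}$ and use the monotonicity of $m$. Since $B(q_{l+1},u)\le w_l$ for $u<q_l$, the definition of $M$ gives
$$p_lq_l\le M(q_{l-1}-q_{l+1}). \tag{14}$$

**Step 1: merging queues.** Retain any $I$ of the queues, including queue $0$. Write $\tilde P_i$ and $\tilde q_i$ for their values of $P$ and $q$, with $\tilde q_I=0$. Since $B$ is nonincreasing in $x$, (13) also holds for these quantities. We claim that
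$$R_I\ge\sum_{i=1}^{I-1}(\tilde P_i-\tilde P_{i-1})\,\tilde q_i. \tag{15}$$

Let $d=\min_i(\tilde q_i-\tilde q_{i+1})$. Fix $0<\gamma<d/3$ and $\Pi>M/(\gamma d)$. Apply Lemma 2 to $I$ queues with the price increments
$$p'_i=\Pi\,(q'_i-\tilde q_i+\gamma)^+ .$$
In the resulting NE, $\tilde q_i-\gamma<q'_i<\tilde q_i$ for $1\le i<I$. Indeed, if the upper bound failed, then $p'_iq'_i>M$, contrary to Lemma 3. If the lower bound first failed at $i$, then $p'_i=0$. Lemma 1(c) would give $q'_{i-1}=q'_i\le\tilde q_{i-1}-\gamma$, contrary to the choice of $i$ or to $q'_0=1$.

Fix $1\le i<I$, and let $r$ be the essential infimum of $u$ over the customers in queues below $i$. Then $r\le q'_i<\tilde q_i$. Choose a customer with $r<u<\min\{r+\gamma,\tilde q_i\}$ who satisfies (13) and for whom some queue $j<i$ is optimal.

The queues below $i$ contain a mass of at most $\gamma$ of the customers with labels below $u$. The queues above $i$ have total mass at most $\tilde q_{i+1}$. By (1) and the monotonicity of the integrand of $B$,
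$$Q'_j(n(u))\ge q'_j-\gamma,\qquad Q'_i(n(u))\le q'_i-B(\tilde q_{i+1},u)+\gamma .$$
Her optimality and (13) now give
$$m(u)(P'_i-P'_j)\ge\tilde q_j-\tilde q_i+B(\tilde q_{i+1},u)-3\gamma\ge(1-3\gamma/d)\,m(u)(\tilde P_i-\tilde P_j).$$
By induction on $i$, we get $P'_i\ge(1-3\gamma/d)\tilde P_i$. Letting $\gamma\to0$ proves (15).

**Step 2: choosing the queues.** Let $x_i=(i/J)^2$. For each of the $J$ cells $(x_{i-1},x_i]$, retain the lowest and the highest queue with $q_l$ in that cell. At most $2J$ queues are retained, including $0$ and $K-1$.

Let $l^+$ be the first retained index with $l^+\ge l$. The right side of (15) equals $\sum_lp_lq_{l^+}$. If $l$ is not retained and $q_l$ is in cell $i$, then so are $q_{l-1}$, $q_{l+1}$ and $q_{l^+}$. By (14),
$$p_l(q_l-q_{l^+})\le M(q_{l-1}-q_{l+1})(1-x_{i-1}/x_i).$$
The sum over one cell is at most $2M(x_i-x_{i-1})^2/x_i\le8M/J^2$. The total loss is therefore at most $8M/J$.

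**Step 3: identical customers.** Normalize $m=1$. By (1), $Q_l(n)=q_l$. So the occupied queues of any NE have $P_l=1-q_l$. Conversely, any vector of masses is a threshold NE at these prices. The revenue is
$$\sum_lw_l(1-q_l)=\tfrac12\Big(1-\sum_lw_l^2\Big).$$
Hence $R_L=\frac12(1-1/L)$ and $R_{\rm th}=R_\infty=\frac12$. ∎
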